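# Stochastic Modified Flows, Isometric Embeddings and Lyapunov Exponents of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic modified equation of stochastic gradient descent is built from the risk and the covariance of the gradient noise, whereas the stochastic modified flow is built from the individual losses. We ask which Lyapunov exponents of the flow are compatible with a given equation. For every periodic risk and every nondegenerate periodic covariance in dimension $d\ge3$, each of the first $d-2$ exponents can take any real value, and their ratios can be prescribed to any accuracy. The last exponent is never positive. The construction also applies to stochastic gradient descent itself: it turns local synchronization into chaos with $d-2$ expanding directions without changing the law of any single trajectory.

## 1 Introduction

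Stochastic gradient descent (SGD) with loss $\tilde R$, learning rate $\eta$ and i.i.d. data $\theta_n$ of law $\vartheta$ is the iteration

$$Z_{n+1}(x)=Z_n(x)-\eta\nabla\tilde R(Z_n(x),\theta_n),\qquad Z_0(x)=x. \tag{1.1}$$

It is commonly modeled through two statistics of the loss, the risk $R=\mathbb E_\vartheta\tilde R$ and the covariance $\Sigma$ of $\nabla\tilde R$. They define the stochastic modified equation (SME) of Li, Tai and E [13],

$$dY_t=-\nabla R_\eta(Y_t)\,dt+\sqrt\eta\,\Sigma(Y_t)^{1/2}dW_t,\qquad R_\eta=R+\tfrac\eta4|\nabla R|^2. \tag{1.2}$$

Gess, Kassing and Konarovskyi [9] observed that (1.2) gives the wrong joint law to runs that share their data. They introduced the stochastic modified flow (SMF), which is driven by $\nabla\tilde R-\nabla R$ and approximates all multi-point motions of (1.1). One of their motivations is to decide whether two runs synchronize.

Many flows therefore lie above the same equation, and we ask: *which Lyapunov exponents can an SMF have once its SME is fixed?*

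We work on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $\eta\in(0,1]$. Fix a smooth risk $R$ and a smooth field $\Sigma$ of positive definite matrices. Let $N=N(d)$ be the integer chosen in Section 3, and let $\vartheta$ be any compactly supported law on $\mathbb R^N$ with mean zero and identity covariance. For instance, $\vartheta$ may be uniform on the $2N$ points $\pm\sqrt N e_j$. We call a smooth map $u:\mathbb T^d\to\mathbb R^N$ *admissible* if

$$\Sigma[u]:=\sum_j\nabla u_j\otimes\nabla u_j=\Sigma. \tag{1.3}$$

The loss $\tilde R_u(x,\theta)=R(x)+\theta\cdot u(x)$ then has risk $R$ and covariance $\Sigma$. Its SMF is the Itô equation

$$dX_t(x)=-\nabla R_\eta(X_t(x))\,dt+\sqrt\eta\sum_j\nabla u_j(X_t(x))\,dW^j_t,\qquad X_0(x)=x, \tag{1.4}$$

with independent Brownian motions $W^j$. Writing $\sigma_1\ge\dots\ge\sigma_d$ for singular values, the Lyapunov exponents are $\lambda_i(u)=\lim_{t\to\infty}t^{-1}\log\sigma_i(DX_t(x))$.

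Equation (1.3) says that $u$ is an isometric immersion of $(\mathbb T^d,\Sigma)$. Thus the SME sees a Riemannian metric, and the SMF sees an immersion of it. Our answer has three parts.

**(1) Flexibility of the spectrum:** The metric leaves all but two exponents free.

**Theorem 1.1** (see Theorem 3.2 and Corollary 3.4). *Let $d\ge3$ and $\eta\in(0,1]$. For every $k\le d-2$ and $\lambda\in\mathbb R$, there is an admissible $u$ with $\lambda_k(u)=\lambda$. Moreover, for all real $\mu_1\ge\dots\ge\mu_{d-2}$ and $\varepsilon>0$, there are arbitrarily large $A$ and admissible $u$ such that*

$$|\lambda_i(u)/A-\mu_i|\le\varepsilon,\qquad i\le d-2.$$

Consequently, a linear combination of $\lambda_1,\dots,\lambda_{d-2}$ can be bounded above in terms of $(R,\Sigma,\eta)$ only if the ordering of the exponents already makes it nonpositive. The theorem fails for $k=d$, since $\lambda_d\le0$. We do not decide the remaining case $k=d-1$.

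**(2) The same trajectories with opposite stability:** Suppose that $\vartheta$ is uniform on the sphere of radius $\sqrt N$. By (1.3), the law of $\nabla\tilde R_u(x,\theta)$ is then the same for all admissible $u$. Hence a single run of SGD has exactly the same law for all these losses, at every learning rate.

**Theorem 1.2** (see Theorem 3.2 and Corollary 3.5). *Let $d\ge3$. For every sufficiently small $\eta$, there are admissible maps $u^+$ and $u^-$ with the following properties. For $u^+$, SGD has at least $d-2$ exponentially expanding directions, and no two distinct initializations synchronize in probability. For $u^-$, all directions contract exponentially, and nearby initializations synchronize with probability close to one. In both cases every SGD step is a diffeomorphism.*

Unless $R$ is constant, each loss we construct serves a range of learning rates bounded away from zero. Remark 3.3 explains this restriction.

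**(3) The critical dimension for gradient noise:** The difficulty is that the noise in (1.4) consists of gradients, and such noise tends to contract. The exponents of an isotropic Brownian flow with gradient noise are proportional to $d-4i$ [3, 12]. These flows are chaotic only for $d\ge5$, and fewer than a quarter of their exponents are positive. Without isotropy, the threshold is three.

**Theorem 1.3** (see Lemma 2.4 and Proposition 3.7). *Let $R=0$, and consider (1.4) with the translation-invariant noise given by $u(x)=(c_\xi\cos\xi\cdot x,\ c_\xi\sin\xi\cdot x)_\xi$, where $\xi$ ranges over a finite subset of $\mathbb Z^d$. Some flow of this form has $\lambda_1>0$ if and only if $d\ge3$.*

To obtain $d-2$ exponents, we apply the three-dimensional mechanism to one coordinate at a time, always with the same two auxiliary coordinates. The position of the trajectory selects the coordinate. Between two applications, a further noise erases the auxiliary components of the tangent vector.

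**Overview of the literature.** It is classical that stochastic flows with the same one-point motion can have different exponents [1, 5]. The closest work concerns gradient Brownian flows of submanifolds of Euclidean space, whose stability was related to the immersion by Carverhill, Chappell and Elworthy [5] and by Elworthy and Rosenberg [8]. For $R=0$ and $\Sigma=I$, equation (1.4) is such a flow. To our knowledge, Theorem 1.1 is new even in this case. Inauen and Menon [11] characterize isometric embeddings through the one-point motion of the gradient Brownian flow. Chetrite, Delannoy and Gawędzki [7] compute the exponents of translation-invariant planar flows with the symmetries of a square. Proposition 3.7 assumes no such symmetry.

For SGD, the effect of Hessian fluctuations on the stability of a fixed point is studied in [6, 17, 18]. Here the gradient noise is nondegenerate and its covariance is prescribed everywhere, so the Hessians cannot be chosen freely.

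We use Nash's oscillations and embedding theorem [14, 15], Günther's perturbation theorem [10], and the classical Furstenberg–Khasminskii representation of exponents. The passage from exponents to two-point motions follows Baxendale and Stroock [4].

**Plan of the paper:** Section 2 constructs admissible maps with prescribed Hessian covariance, collects facts on derivative flows, and gives the three-dimensional examples. Section 3 proves the main result, Theorem 3.2, derives its corollaries, and treats the plane.

## 2 Isometric embeddings and derivative flows

This section prepares the three ingredients of the main proof.

### 2.1 Prescribing the covariance of the Hessian

For a smooth map $u$ from $\mathbb T^d$ to a Euclidean space, put

$$Q[u]=\sum_j\nabla^2u_j\otimes\nabla^2u_j.$$

Both $\Sigma[\cdot]$ and $Q[\cdot]$ are additive under concatenation of maps. The map $u$ is *free* if the vectors $\partial_au(x)$ and $\partial_a\partial_bu(x)$, $a\le b$, are linearly independent at every $x$. We call it *nondegenerate* if, in addition, the $2d$ vectors $\partial_au(x),\partial_au(y)$ are independent whenever $x\neq y$. Appending components preserves both properties.

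We need two published results.

* **Nash [15].** There is $n_0(d)$ such that every smooth positive definite matrix field on $\mathbb T^d$ equals $\Sigma[v]$ for a smooth $v:\mathbb T^d\to\mathbb R^{n_0}$.
* **Nash [15], Günther [10].** Let $v$ be smooth and free, and let $h_\kappa$ be symmetric matrix fields tending to zero in $C^\infty$. For large $\kappa$, there are smooth $v^\kappa$ with $\Sigma[v^\kappa]=\Sigma[v]+h_\kappa$ and $v^\kappa\to v$ in $C^2$.

A vector is called *rational* if it is a real multiple of an integer vector.

**Lemma 2.1.** *Let $J\in\mathbb N$. There are $n=n(d,J)$ and $C_0=C_0(\Sigma)$ with the following property. For all $b_1,\dots,b_J\in C^\infty(\mathbb T^d)$ and rational $\xi_1,\dots,\xi_J\in\mathbb R^d$, there is a nondegenerate $u:\mathbb T^d\to\mathbb R^n$ such that*

$$\Sigma[u]=\Sigma,\qquad \Big\|Q[u]-\sum_{j=1}^Jb_j^2\,\xi_j^{\otimes4}\Big\|_\infty\le C_0.$$

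*Proof.* Let $\phi$ have the components $\cos k\cdot x$ and $\sin k\cdot x$ for $k\in\mathbb Z^d$, $|k|_\infty\le2$. Their span contains the functions $z\mapsto\sin(z_a-x_a)$ and their pairwise products, so $\phi$ is free. The span also contains

$$z\mapsto\sin(z_a-x_a)\sum_b\big(1-\cos(z_b-y_b)\big).$$

For $x\ne y$, the gradient of this function vanishes at $y$ and is a nonzero multiple of $e_a$ at $x$. Hence $\phi$ is nondegenerate.

Choose $c>0$ such that $\Sigma-2\Sigma[c\phi]$ is positive definite. Realize this field by Nash's theorem and append $c\phi$. We obtain a free map $v$ with $\Sigma[v]=\Sigma-\Sigma[c\phi]$.

Rescaling $b_j$, we may assume $\xi_j\in\mathbb Z^d$. For $\kappa\in\mathbb N$, set

$$w^\kappa(x)=\kappa^{-2}\big(b_j(x)\cos(\kappa\xi_j\cdot x),\ b_j(x)\sin(\kappa\xi_j\cdot x)\big)_{j\le J}.$$

As $\kappa\to\infty$, we have $Q[w^\kappa]\to\sum_jb_j^2\xi_j^{\otimes4}$ uniformly, and

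$$\Sigma[w^\kappa]=\sum_j\big(\kappa^{-2}b_j^2\,\xi_j\otimes\xi_j+\kappa^{-4}\nabla b_j\otimes\nabla b_j\big)\to0\quad\text{in }C^\infty.$$

The perturbation theorem gives $v^\kappa\to v$ in $C^2$ with $\Sigma[v^\kappa]=\Sigma[v]-\Sigma[w^\kappa]$. For large $\kappa$, the map $u=(c\phi,v^\kappa,w^\kappa)$ satisfies the claim with $C_0=\|Q[c\phi]\|_\infty+\|Q[v]\|_\infty+1$. ∎

### 2.2 Derivative flows

Let $d\ge2$. Denote by $\mathbb G_k$ the compact manifold of decomposable $k$-vectors $\omega=v_1\wedge\dots\wedge v_k$ of norm one. For a matrix $M$, write $M\omega=Mv_1\wedge\dots\wedge Mv_k$ and

$$\|M\|_k=\sigma_1(M)\cdots\sigma_k(M)=\max_{\omega\in\mathbb G_k}|M\omega|.$$

Up to a dimensional constant, the maximum may be taken over the finitely many coordinate $k$-vectors.

A *test function* of degree $k$ is a function

$$F(x,\omega)=\log|\omega|+f(x,\omega/|\omega|),$$

where $f$ is smooth, $x$ ranges over a torus and $\omega$ over the nonzero decomposable $k$-vectors. For a matrix $H$, let $\partial_HF$ and $\partial_H^2F$ be the first and second derivatives of $\tau\mapsto F(x,(I+\tau H)\omega)$ at zero. They are linear and quadratic in $H$, respectively, with bounded coefficients.

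By Itô's formula, the generator of $(X_t,DX_t\,\omega)$ is

$$\begin{aligned}\mathcal LF={}&-\nabla R_\eta\cdot\nabla_xF-\partial_{\nabla^2R_\eta}F+\frac\eta2\,\Sigma:\nabla_x^2F\\&+\eta\sum_j\nabla u_j\cdot\partial_{\nabla^2u_j}(\nabla_xF)+\frac\eta2\sum_j\partial^2_{\nabla^2u_j}F.\end{aligned}\tag{2.1}$$

Differentiating (1.3) gives

$$\sum_j\partial_au_j\,\partial_b\partial_cu_j=\tfrac12(\partial_b\Sigma_{ac}+\partial_c\Sigma_{ab}-\partial_a\Sigma_{bc}). \tag{2.2}$$

Thus only the last term of (2.1) depends on the admissible map, and it is linear in $Q[u]$.

Whenever we consider SGD, we assume

$$\eta\|\nabla^2\tilde R_u(x,\theta)\|\le\tfrac12\qquad\text{for all }x\in\mathbb T^d,\ \theta\in\operatorname{supp}\vartheta. \tag{2.3}$$

Each step is then a diffeomorphism, and both the step and its inverse are $2$-Lipschitz. The counterpart of $\mathcal L$ is

$$\mathcal SF(x,\omega)=\eta^{-1}\,\mathbb E_\vartheta\Big[F\big(x-\eta\nabla\tilde R_u,\,(I-\eta\nabla^2\tilde R_u)\omega\big)-F(x,\omega)\Big].$$

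The martingale part of a test function has bounded increments along SGD and quadratic variation $O(t)$ along the SMF. In both cases it grows sublinearly almost surely.

**Proposition 2.2.** *Let $u$ be nondegenerate with $\Sigma[u]=\Sigma$. The limits $\lambda_i(u)$ exist almost surely, are deterministic and do not depend on $x$. Moreover, $\sum_i\lambda_i(u)\le0$. If $u^0,u^1$ are two such maps, the exponents of $(\sqrt{1-\tau}\,u^0,\sqrt\tau\,u^1)$ are continuous in $\tau\in[0,1]$.*

*Proof.* Every linear map from a subspace to its orthogonal complement extends to a symmetric matrix. Freeness therefore makes the diffusion induced on $\mathbb T^d\times\mathbb G_k$ elliptic. This manifold is connected for $k<d$, and for $k=d$ we use one of its two components. Solving the Poisson equation, we find a test function $F$ for which $\mathcal LF$ is a constant $\Lambda_k$. Hence $t^{-1}\log\|DX_t(x)\|_k\to\Lambda_k$ almost surely, and $\lambda_k=\Lambda_k-\Lambda_{k-1}$ with $\Lambda_0=0$.

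Along the interpolation, the generator $\mathcal L^\tau$ is affine in $\tau$. If $\mathcal L^\tau F=\Lambda_k(\tau)$, then $|\mathcal L^{\tau'}F-\Lambda_k(\tau)|\le C_\tau|\tau'-\tau|$. The same bound follows for $|\Lambda_k(\tau')-\Lambda_k(\tau)|$.

The inequality for the sum is due to Baxendale [2]. If $\pi$ is the smooth positive stationary density of (1.2), then $\int\pi(X_t(x))\det DX_t(x)\,dx=1$. By Jensen's inequality,

$$0\ge\mathbb E\int\pi(x)\log\frac{\pi(X_t(x))\det DX_t(x)}{\pi(x)}\,dx=t\Lambda_d+O(1).\qquad∎$$

**Lemma 2.3.** *Let $u$ be admissible and nondegenerate, and let $F$ be a test function of degree one.*

1. *If $\inf\mathcal LF>0$, there is $p>0$ such that $\sup_t\mathbb E\operatorname{dist}(X_t(x),X_t(y))^{-p}<\infty$ for all $x\ne y$. If $\inf\mathcal SF>0$, the same holds for $Z_n$.*
2. *If $\sup\mathcal LF<0$, then $\operatorname{dist}(X_t(x),X_t(y))\to0$ almost surely for all $x,y$. If $\sup\mathcal SF<0$, there are $C,p>0$ such that $\operatorname{dist}(Z_n(x),Z_n(y))\to0$ with probability at least $1-C\operatorname{dist}(x,y)^p$.*

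*Proof.* Put $V=e^{-pF}$ in the first case and $V=e^{pF}$ in the second. Then $V(x,v)$ is comparable to $|v|^{\mp p}$, and $\mathcal LV=(\mp p\mathcal LF+O(p^2))V$. For small $p$, this gives $\mathcal LV\le-2cV$ with $c>0$. The same argument applies to $\mathcal S$.

Near the diagonal, write a pair of points as $(x,x+v)$. The coefficients of the equation for $v$ differ from their linearizations by $O(|v|^2)$. Since $V$ is homogeneous in $v$, the two-point generator applied to $V$ differs from $\mathcal LV$, or from $\mathcal SV$, by $O(|v|V)$. It is therefore at most $-cV$ on a set $\{0<|v|<r\}$.

In the first case, cut $V$ off away from the diagonal. The resulting function $\tilde V$ has drift at most $-c\tilde V+C$ at all pairs of distinct points. Its expectation is thus bounded in time.

In the second case, stop the motion when $|v|\ge r$. The supermartingale inequality shows that, with probability at least $1-C|v_0|^p$, it is never stopped and $v\to0$. For the SMF, the two-point motion is elliptic off the diagonal, so it almost surely enters every neighborhood of the diagonal. Repeated use of the strong Markov property gives almost sure convergence. ∎

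### 2.3 Three-dimensional blocks

To a finite family $\Xi$ of vectors we associate the linear equation

$$dP_t=\sum_{\xi\in\Xi}\xi\xi^TP_t\,dW_t^\xi,\qquad P_0=I. \tag{2.4}$$

By Lévy's characterization, the derivative flows in Theorem 1.3 are, in law, exactly the solutions of (2.4) with rational vectors.

Call $\Xi\subset\mathbb R^3$ *elliptic* if $\sum_\xi(\xi\cdot v)^2(\xi\cdot w)^2>0$ for all $v,w\neq0$. The direction of $P_tw$ is then an elliptic diffusion on the sphere. The Poisson equation yields a number $\gamma(\Xi)$ such that

$$\log|P_tw|=\log|w|+\gamma(\Xi)t+Y_t+O(1), \tag{2.5}$$

where $Y$ is a martingale with $\mathbb EY_t^2\le Ct$. The bounds are uniform in $t$ and $w$.

**Lemma 2.4.** *For every $\mu\ne0$, there is an elliptic family of at most twelve rational vectors in $\mathbb R^3$ with $\gamma(\Xi)=\mu$. There is a constant $C$ such that, for all $t\ge0$ and all $w$ with $w_1\ne0$,*

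$$\mathbb E\log|(P_tw)_1|\ge\log|w_1|+\mu t-C. \tag{2.6}$$

*Proof.* Since $\gamma(c\Xi)=c^4\gamma(\Xi)$, one family of each sign suffices.

The nine vectors $2^{1/4}e_i$ and $e_i\pm e_j$, $i<j$, satisfy

$$\sum_\xi(\xi\cdot v)^2(\xi\cdot w)^2=2|v|^2|w|^2+4(v\cdot w)^2.$$

This family is elliptic, and the drift of $\log|P_tw|$ equals $\frac12(10-12)=-1$.

For the positive sign, take the vectors $p_z^{1/4}(1,z)$, where $z$ ranges over the twelve points of $\mathbb Z^2$ with $|z|=5$. The probability weights $p_z$ spread the mass $527/1152$ equally over the four points on the axes, and the mass $625/1152$ equally over the other eight. These vectors lie on a circular cone, and a plane through the origin contains at most two of them. Hence the family is elliptic.

Under the weights $p_z$, the odd moments of $z$ vanish, and

$$\mathbb E(z\cdot y)^2=\tfrac{25}2|y|^2,\qquad\mathbb E(z\cdot y)^4=\tfrac{1875}8|y|^4,\qquad y\in\mathbb R^2.$$

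Let $\Phi(x,y)=50x^2+3|y|^2$ on $\mathbb R\times\mathbb R^2$. The drift of $\log\Phi(P_tw)$ at $(x,y)$, multiplied by $\Phi^2$, is

$$\begin{aligned}&125\,\Phi\;\mathbb E(x+z\cdot y)^2-2\,\mathbb E\big[(x+z\cdot y)^2(50x+3z\cdot y)^2\big]\\&\qquad=1250x^4+775x^2|y|^2+\tfrac{1875}4|y|^4.\end{aligned}$$

The drift is thus bounded below by a positive constant, and $\gamma>0$.

To prove (2.6), let $U_t=P_tw/|P_tw|$ and $a=U_0$. By the standard Gaussian bound for elliptic diffusions on compact manifolds, the density of $U_t$ at $b$ is at most $Ct^{-1}e^{-|a-b|^2/(Ct)}$ for $t\le1$. Integrating over a strip, we get for $r\le1/2$

$$\mathbb P\big(|(U_t)_1|\le r|a_1|\big)\le Cr|a_1|\,t^{-1/2}e^{-a_1^2/(Ct)}\le Cr.$$

For $t\ge1$ the density is uniformly bounded, so the bound $Cr$ holds again. Therefore $\mathbb E\log|(U_t)_1|\ge\log|a_1|-C$. Adding the expectation of (2.5) gives (2.6). ∎

## 3 Prescribing Lyapunov exponents via isometric embeddings

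We first solve the problem for a linear equation whose coefficients depend on a Brownian motion on the circle. We then reproduce this equation inside the SMF and SGD on a small spatial scale.

Let $d\ge3$ and $m=d-2$. Put $J=12m+2$ and $N=2n(d,J)$, with $n$ from Lemma 2.1. Given $\mu_1\ge\dots\ge\mu_m$, write $S_k=\mu_1+\dots+\mu_k$.

**Proposition 3.1.** *For every $\varepsilon>0$, there are $K>0$, functions $b_1,\dots,b_J\in C^\infty(\mathbb T)$ and rational $\xi_1,\dots,\xi_J\in\mathbb R^d$ with the following property. For the operator*

$$\mathcal A=\frac12\partial_s^2+\frac12\sum_jb_j(s)^2\,\partial^2_{\xi_j\xi_j^T}$$

*and every $k\le m$, there is a test function $F_k(s,\omega)$ of degree $k$ such that*

$$|\mathcal AF_k-KS_k|\le\varepsilon K.$$

*Proof.* After a small change of the $\mu_i$, we may assume that none vanishes.

*Step 1: the equation.* For $1\le i\le m$, take a family $\Xi_i$ with exponent $\mu_i$ from Lemma 2.4. Place it in $E_i=\operatorname{span}(e_i,e_{d-1},e_d)$, with $e_i$ as the first basis vector. Put $\Xi_0=\{e_{d-1},e_d\}$.

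Choose disjoint closed arcs $I_1,I_1',\dots,I_m,I_m'$ in this cyclic order on $\mathbb T$. For $i\ge1$, let $a_i\ge0$ be smooth and positive exactly on the interior of $I_i$, with $a_i^2$ of mean one. Let $a_0\ge0$ be smooth and positive exactly on the interiors of the arcs $I_i'$.

Let $\beta$ be a Brownian motion on $\mathbb T$. With further independent Brownian motions and parameters $K,L>0$, consider

$$dM_t=\sqrt K\sum_{i=1}^m\sum_{\xi\in\Xi_i}a_i(\beta_t)\,\xi\xi^TM_t\,dW_t^{i,\xi}+\sqrt L\sum_{\xi\in\Xi_0}a_0(\beta_t)\,\xi\xi^TM_t\,dW_t^{0,\xi},\qquad M_0=I.$$

The generator $\mathcal A$ of $(\beta_t,M_t\omega)$ has the required form. The function $q_k=\mathcal A\log|\omega|$ is smooth on $\mathbb T\times\mathbb G_k$.

We claim that there is $C_*$, independent of $K$, such that for every $K$ and all sufficiently large $L$,

$$\Big|\int q_k\,d\nu-KS_k\Big|\le C_* \tag{3.1}$$

for all $k\le m$ and all stationary laws $\nu$ of the induced process on $\mathbb T\times\mathbb G_k$. Below, $C$ does not depend on $K$ or $L$.

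Let $t_1$ be the first time $\beta$ visits one of the arcs. Let $t_{j+1}$ be the first time after $t_j$ that it visits a different arc. Since the arcs are separated, the number $r_t$ of these times before $t$ satisfies $\mathbb Er_t\le C(1+t)$.

During $[t_j,t_{j+1}\wedge t]$, only one of the functions $a_i(\beta)$ can be nonzero. Call its index the *type* of the interval, and let $\tau_j$ be the integral of $a_i(\beta)^2$ over it. Almost surely $\tau_j>0$, and type $0$ alternates with nonzero types. Conditionally on $\beta$, a time change gives

$$M_t=B_{r_t}\cdots B_1 \tag{3.2}$$

with independent blocks of the following forms.

* A block of type $i\ge1$ acts on $E_i$ as the solution $P_{K\tau_j}$ of (2.4) for $\Xi_i$, and as the identity on $E_i^\perp$.
* A block of type $0$ is $\operatorname{diag}(1,\dots,1,\mathcal E_{L\tau_j},\mathcal E'_{L\tau_j})$, where $\mathcal E,\mathcal E'$ are independent copies of $e^{W_t-t/2}$.

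*Step 2: the lower bound.* For $\omega=v_1\wedge\dots\wedge v_k$, let $\Delta(\omega)$ be the minor formed by the first $k$ rows of the matrix $(v_1,\dots,v_k)$. Blocks of type $0$ or of type $i>k$ leave it unchanged.

A block $B_j$ of type $i\le k$ changes only row $i$ among the first $k$ rows. By linearity in that row,

$$\Delta(B_j\omega)=(P_{K\tau_j}w)_1.$$

Here $w_1=\Delta(\omega)$, and $w_2,w_3$ are the minors in which row $i$ is replaced by row $d-1$ or row $d$. Suppose that $\Delta(\omega)\ne0$. Applying (2.6) successively to the blocks gives, for every starting point of $\beta$,

$$\mathbb E\log|M_t\omega|\ge\log|\Delta(\omega)|+K\sum_{i\le k}\mu_i\,\mathbb E\int_0^ta_i(\beta_r)^2dr-C\,\mathbb Er_t.$$

Consequently,

$$\liminf_{t\to\infty}t^{-1}\mathbb E\log|M_t\omega|\ge KS_k-C. \tag{3.3}$$

If $\nu$ is ergodic, the left side equals $\int q_k\,d\nu$ for $\nu$-almost every starting point. By ergodic decomposition, the lower bound in (3.1) follows once we know that every stationary law charges the open set $\{\Delta\ne0\}$.

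Let $\mathcal G$ be the closed group generated by the matrices $\exp(\tau\xi\xi^T)$ with $\tau\in\mathbb R$ and $\xi\in\Xi_1\cup\dots\cup\Xi_m$. By ellipticity, $\Xi_i$ contains a basis $\xi,\zeta,\zeta'$ of $E_i$ with $\xi\cdot\zeta\ne0$ and $\xi\cdot\zeta'\neq0$. The commutator

$$[\xi\xi^T,\zeta\zeta^T]=(\xi\cdot\zeta)(\xi\zeta^T-\zeta\xi^T)$$

and its analog for $\zeta'$ are independent elements of $\mathfrak{so}(E_i)$, so they generate it. The groups $SO(E_i)$ generate $SO(d)$. Hence $\mathcal G\supset SO(d)$, which acts transitively on $\mathbb G_k$.

By the support theorem [16], the law at time one charges every open set that can be reached by replacing the Brownian motions in the Stratonovich form by controls. Large controls on short intervals make the drift negligible. They move $\beta$ arbitrarily and approximate any finite product of generators of $\mathcal G$. Thus the law at time one has full support, and so does every stationary law.

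*Step 3: the upper bound.* The first marginal of a stationary law $\nu$ is uniform. Starting $\beta$ uniformly, we therefore have

$$t\int q_k\,d\nu\le\mathbb E\log\|M_t\|_k. \tag{3.4}$$

Fix $K$ and $t$, and let $L\to\infty$ in (3.2), keeping the processes $P,\mathcal E,\mathcal E'$ fixed. Each block of type $0$ converges almost surely to $\Pi=\operatorname{diag}(1,\dots,1,0,0)$. Denote the limit of $M_t$ by $M_t^\infty$.

The variable $\sup_\tau\log\mathcal E_\tau$ is integrable, and (2.5) gives $\mathbb E\log^+\|P_\tau\|\le C(1+\tau)$. Thus $\log\|M_t\|_k$ has an integrable upper bound independent of $L$. By Fatou's lemma,

$$\limsup_{L\to\infty}\mathbb E\log\|M_t\|_k\le\mathbb E\log\|M_t^\infty\|_k. \tag{3.5}$$

In $M_t^\infty$, each block of type $i\ge1$ other than $B_1$ and $B_{r_t}$ lies between two copies of $\Pi$. The matrix $\Pi B_j\Pi$ is diagonal. It agrees with $\Pi$ except that its $i$th entry is $(P_{K\tau_j})_{11}$. Hence $M_t^\infty=B'DB''$, where $D$ is diagonal, and each of $B',B''$ is the identity or an end block of nonzero type.

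The probability that $\beta$ fails to cover the circle in a given time interval decays exponentially with its length. The two end intervals therefore have expected length bounded in $t$, and the end blocks contribute at most $o(t)$ to $\mathbb E\log\|M_t^\infty\|_k$.

Let $T_i$ be the sum of the $\tau_j$ over the remaining blocks of type $i$. Then $\mathbb E|T_i-t|=o(t)$. By (2.5),

$$\log|D_{ii}|\le K\mu_iT_i+Cr_t+Y^i,\qquad\mathbb E(Y^i)^2\le CKt,\qquad i\le m.$$

Either $D=I$ or the last two diagonal entries of $D$ vanish. In both cases, $\log\|D\|_k$ is the largest sum of $k$ of the numbers $\log|D_{ii}|$, $i\le m$. Since the $\mu_i$ are ordered,

$$\limsup_{t\to\infty}t^{-1}\mathbb E\log\|M_t^\infty\|_k\le KS_k+C.$$

Choose first $t$ large and then $L$ large in (3.4) and (3.5). This proves (3.1).

*Step 4: test functions.* Choose $K$ with $\varepsilon K\ge C_*+1$, and then $L$ such that (3.1) holds. Let $\mathcal P_r$ be the transition semigroup on $\mathbb T\times\mathbb G_k$, which preserves smooth functions.

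Every weak limit of time averages of transition laws, with arbitrary starting points and times tending to infinity, is stationary. By compactness and (3.1), for large $t$ we have

$$\Big\|\frac1t\int_0^t\mathcal P_rq_k\,dr-KS_k\Big\|_\infty\le C_*+1.$$

Set $F_k=\log|\omega|+\int_0^t(1-r/t)\mathcal P_rq_k\,dr$. Integration by parts gives $\mathcal AF_k=t^{-1}\int_0^t\mathcal P_rq_k\,dr$, which completes the proof. ∎

We can now prove the main result. Let $\bar\Sigma>0$ be the mean of $\Sigma_{11}$ under the stationary law of (1.2).

**Theorem 3.2.** *Let $d\ge3$, $\mu_1\ge\dots\ge\mu_{d-2}$ and $\varepsilon>0$. There are constants $K,C>0$ and nondegenerate admissible maps $u^\ell$, $\ell\in\mathbb N$, all independent of $\eta$, with $\|\nabla^2u^\ell\|_\infty\le C\ell$ and the following properties. Suppose that $\eta\in(0,1]$ and $\eta\ell^2\ge C$.*

1. *The exponents of the SMF satisfy*
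$$\Big|\frac{\lambda_i(u^\ell)}{K\eta\ell^2\bar\Sigma}-\mu_i\Big|\le\varepsilon,\qquad i\le d-2.$$
2. *If also $\eta\ell\le1/C$, then (2.3) holds. For every $x$, almost surely,*
$$\limsup_{n\to\infty}\Bigg|\frac{\log\sigma_i(DZ_n(x))}{K\eta^2\ell^2\sum_{j<n}\Sigma_{11}(Z_j(x))}-\mu_i\Bigg|\le\varepsilon,\qquad i\le d-2.$$

*If $R$ is constant, the condition $\eta\ell^2\ge C$ can be replaced by $\ell\ge C$.*

*Proof.* Apply Proposition 3.1 with $\varepsilon/4$. Lemma 2.1 gives a nondegenerate admissible $u^\ell$ with values in $\mathbb R^{N/2}\times\{0\}$ such that

$$\Big|Q[u^\ell](x)-\ell^2\Sigma_{11}(x)\sum_jb_j(\ell x_1)^2\xi_j^{\otimes4}\Big|\le C_0,\qquad x\in\mathbb T^d. \tag{3.6}$$

Taking traces gives $\|\nabla^2u^\ell\|_\infty\le C\ell$. By (1.3), the first derivatives are bounded uniformly in $\ell$. In the rest of the proof, constants depend on neither $\eta$ nor $\ell$.

Put $F_k^\ell(x,\omega)=F_k(\ell x_1,\omega)$. We insert this function into (2.1) and use (2.2), (3.6) and $|\nabla R_\eta|\le C|\nabla R|$. This gives

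$$\big|\mathcal LF_k^\ell-\eta\ell^2\Sigma_{11}\,(\mathcal AF_k)(\ell x_1,\omega)\big|\le C_1\big(\ell|\nabla R|+1+\eta\ell\big). \tag{3.7}$$

For SGD, (2.3) holds when $\eta\ell$ is small. We expand

$$(z,H)\mapsto F_k(\ell x_1+z,(I+H)\omega)$$

to second order and substitute $z=-\eta\ell\,\partial_1\tilde R_{u^\ell}$ and $H=-\eta\nabla^2\tilde R_{u^\ell}$. Both increments are $O(\eta\ell)$, and the third derivatives are uniformly bounded on $\{\|H\|\le1/2\}$.

Take expectations and divide by $\eta$. The covariance of $(z,H)$ produces exactly the second-order terms of (2.1). Its mean and the square of its mean contribute $O(\ell|\nabla R|+1)$. The remainder contributes $O(\eta^2\ell^3)$. Hence (3.7) holds for $\mathcal S$ as well, with $\eta^2\ell^3$ added inside the bracket.

The term $\ell|\nabla R|$ need not be small compared with $\eta\ell^2$. We remove it by adding a multiple of the risk to the test function. Both $\mathcal LR$ and $\mathcal SR$ are at most $-|\nabla R|^2+C_2\eta$. Therefore

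$$\ell|\nabla R|\le\frac\ell{\sqrt\eta}|\nabla R|^2+\ell\sqrt\eta\le-\frac\ell{\sqrt\eta}\,\mathcal LR+(C_2+1)\ell\sqrt\eta,$$

and likewise for $\mathcal S$. The test functions $F_k^\pm=F_k^\ell\pm C_1\ell\eta^{-1/2}R$ thus satisfy

$$\pm\Big(\frac{\mathcal LF_k^\pm}{\eta\ell^2}-\Sigma_{11}\,(\mathcal AF_k)(\ell x_1,\omega)\Big)\le C_3\Big(\frac1{\sqrt{\eta\ell^2}}+\frac1{\eta\ell^2}\Big).$$

For $\mathcal S$, the right side has the additional term $C_3\eta\ell$. If the constant $C$ in the statement is large enough, we obtain

$$\mathcal LF_k^+\le K\eta\ell^2\Sigma_{11}\big(S_k+\tfrac\varepsilon2\big),\qquad\mathcal LF_k^-\ge K\eta\ell^2\Sigma_{11}\big(S_k-\tfrac\varepsilon2\big). \tag{3.8}$$

Under the hypothesis of part 2, the same inequalities hold for $\mathcal S$.

If $R$ is constant, the first two error terms in (3.7) are absent. The relative error is then $O(1/\ell)$ for $\mathcal L$ and $O(1/\ell+\eta\ell)$ for $\mathcal S$. So (3.8) holds under the weaker condition $\ell\ge C$.

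The functions $F_k^\pm-\log|\omega|$ are bounded, and the martingale parts grow sublinearly. Applying (3.8) to each coordinate $k$-vector, we find almost surely

$$\limsup_{t\to\infty}\Bigg|\frac{\log\|DX_t(x)\|_k}{K\eta\ell^2\int_0^t\Sigma_{11}(X_r(x))\,dr}-S_k\Bigg|\le\frac\varepsilon2.$$

Subtracting the estimates for $k=i$ and $k=i-1$, and using the ergodic theorem for $X$, gives part 1. The same argument with $\mathcal S$ gives part 2. ∎

**Remark 3.3.** The condition $\eta\ell^2\ge C$ is the scale on which Hessian noise can overcome curvature. At a point where $\nabla^2R\ge aI$ with $a>0$, any loss with Hessians of size $O(\ell)$ satisfies

$$\mathbb E_\vartheta|(I-\eta\nabla^2\tilde R)v|^2\le(1-2a\eta+C\eta^2\ell^2)|v|^2.$$

A step from such a point therefore contracts in mean square when $\eta\ell^2$ is small.

The second assertion of Theorem 1.1 is part 1 of Theorem 3.2. The first assertion is the next corollary.

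**Corollary 3.4.** *Let $\eta\in(0,1]$ and $k\le d-2$. As $u$ ranges over the nondegenerate admissible maps, $\lambda_k(u)$ takes every real value, while $\lambda_d(u)\le0$.*

*Proof.* Fix $\lambda\in\mathbb R$. Apply Theorem 3.2 with $\varepsilon=1/2$, once with all $\mu_i=-1$ and once with all $\mu_i=1$. For large $\ell$, we obtain maps $u^-,u^+$ into $\mathbb R^{N/2}$ with $\lambda_k(u^-)<\lambda<\lambda_k(u^+)$. The maps $(\sqrt{1-\tau}\,u^-,\sqrt\tau\,u^+)$ are admissible and nondegenerate. Proposition 2.2 now gives both claims. ∎

**Corollary 3.5.** *There are $C>0$ and admissible maps $u^{\ell,+},u^{\ell,-}$, $\ell\in\mathbb N$, such that (2.3) and the following statements hold whenever $C\ell^{-2}\le\eta\le(C\ell)^{-1}$.*

1. *For $u^{\ell,+}$, there is $p>0$ such that, for all $x\ne y$,*
$$\liminf_{n\to\infty}\frac{\log\sigma_{d-2}(DZ_n(x))}{n}\ge\frac{\eta^2\ell^2}C\quad\text{a.s.},\qquad\sup_n\mathbb E\operatorname{dist}(Z_n(x),Z_n(y))^{-p}<\infty.$$
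2. *For $u^{\ell,-}$ and all $x$,*
$$\limsup_{n\to\infty}\frac{\log\sigma_1(DZ_n(x))}{n}\le-\frac{\eta^2\ell^2}C\quad\text{a.s.},\qquad\lim_{y\to x}\mathbb P\big(\operatorname{dist}(Z_n(x),Z_n(y))\to0\big)=1.$$

*Under the SMF of $u^{\ell,+}$, no two distinct points synchronize in probability. Under the SMF of $u^{\ell,-}$, every two points synchronize almost surely. If $R$ is constant, the lower bound on $\eta$ can be replaced by $\ell\ge C$.*

*Proof.* Apply Theorem 3.2 with $\varepsilon=1/2$ and all $\mu_i=\pm1$. The inequalities (3.8) for $k=1$ supply the test functions required in Lemma 2.3. ∎

For small $\eta$, the choice $\ell=\lceil\sqrt{C/\eta}\,\rceil$ satisfies both conditions. This proves Theorem 1.2.

**Example 3.6.** If the risk has three flat directions, a single loss works for all small learning rates. Let $\Sigma=I$, and let $R$ depend only on $x_4,\dots,x_d$. Take $u^{\ell,+}$ from Corollary 3.5 for the constant risk on $\mathbb T^3$, with $\ell$ large and fixed. Enlarging $N$ if necessary, put

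$$u(x)=\big(u^{\ell,+}(x_1,x_2,x_3),\cos x_4,\sin x_4,\dots,\cos x_d,\sin x_d,0,\dots,0\big).$$

The first three coordinates of SGD evolve autonomously. Hence, for every sufficiently small $\eta$, the derivative $DZ_n$ grows exponentially, and runs that differ in these coordinates do not synchronize in probability.

Lemma 2.4 proves Theorem 1.3 for $d=3$, and hence for $d\ge3$. For $d=1$, the solution of (2.4) is an exponential martingale, whose exponent is nonpositive. It remains to treat the plane.

**Proposition 3.7.** *For every finite family $\Xi\subset\mathbb R^2$, the solution of (2.4) satisfies $\limsup_{t\to\infty}t^{-1}\log\|P_t\|\le0$ almost surely.*

*Proof.* The notation in this proof is local. We may normalize $\sum_\xi|\xi|^4=1$. Choose $\xi$ with probability $|\xi|^4$, let $\alpha$ be its polar angle, and set

$$n=(\cos2\alpha,\sin2\alpha),\qquad z=\mathbb En,\qquad\Gamma=\mathbb E\,nn^T,\qquad\delta=\det\Gamma.$$

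If $\delta=0$, any two vectors of $\Xi$ are parallel or orthogonal. Then $P_t$ is diagonal in a suitable basis, with exponential martingales as entries, and the claim follows. So assume $\delta>0$. We have $\operatorname{tr}\Gamma=1$, and $w=\Gamma^{-1/2}z$ satisfies $|w|\le1$.

Let $\psi$ be twice the polar angle of $P_tv$. Put $e=(\cos\psi,\sin\psi)$ and $e'=\mathsf Je$, where $\mathsf J$ is the rotation by $\pi/2$. Define

$$D=e'^T\Gamma e',\qquad H=e^T\Gamma e',\qquad B=z\cdot e'.$$

Differentiation in $\psi$ gives $D'=-2H$, $H'=2D-1$ and $B'=-z\cdot e$. Also $H^2=D(1-D)-\delta$.

By Itô's formula, $\psi$ has generator $\frac12D\partial_\psi^2-\frac12(B+H)\partial_\psi$, and $\log|P_tv|$ has drift $-\frac14(z\cdot e+1-D)$. The stationary density of $\psi$ is proportional to

$$D^{-1/2}\exp\Big(-\int_0^\psi B/D\Big).$$

This function is periodic because $B/D$ changes sign under $\psi\mapsto\psi+\pi$. Write $\langle\cdot\rangle$ for the stationary mean. The exponent $\gamma$ and every smooth periodic $h$ satisfy

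$$4\gamma=\langle D-1-z\cdot e\rangle,\qquad\langle h'\rangle=\langle h(B-H)/D\rangle. \tag{3.9}$$

For fixed $\Gamma$, these formulas define $\gamma$ as a continuous function on the disc $|w|\le1$. It is negative at $w=0$. It therefore suffices to show that it has no zero.

Introduce the unit vector $g=\Gamma^{1/2}e'/\sqrt D$, and put

$$\hat\Gamma=\delta\Gamma^{-1},\qquad M=\hat\Gamma+ww^T,\qquad S=\langle gg^T\rangle,\qquad y=\big\langle g\sqrt{\delta/D}\big\rangle.$$

Then $g^T\hat\Gamma g=\delta/D$ and $(w\cdot g)^2=B^2/D$. Apply (3.9) to $h=B+H$, to $h=e'$ and to $h=1$. Using $He'-De=\mathsf J\Gamma e'$ and $\Gamma^{1/2}\mathsf J\Gamma^{1/2}=\sqrt\delta\,\mathsf J$, we obtain, respectively,

$$4\gamma=\operatorname{tr}(MS)-1,\qquad Sw=\mathsf Jy,\qquad w\cdot y=\operatorname{tr}(\hat\Gamma\mathsf JS).$$

The last two identities give $\operatorname{tr}(M\mathsf JS)=0$. Hence the symmetric matrices $M$ and $S$ commute.

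Suppose that $\gamma=0$. In a common orthonormal eigenbasis,

$$S=\operatorname{diag}(s_1,s_2),\qquad M=I+\tau\operatorname{diag}(s_2,-s_1),$$

where $s_1,s_2>0$, $s_1+s_2=1$ and $\tau\in\mathbb R$. The functions $g_1,g_2$ are orthogonal under $\langle\cdot\rangle$. They change sign under $\psi\mapsto\psi+\pi$, so the positive function $\sqrt{\delta/D}$ is not in their span. Bessel's inequality is therefore strict:

$$\frac{y_1^2}{s_1}+\frac{y_2^2}{s_2}<\operatorname{tr}(\hat\Gamma S)=1-s_1w_1^2-s_2w_2^2.$$

Since $y_1^2=s_2^2w_2^2$ and $y_2^2=s_1^2w_1^2$, this becomes

$$s_1^2w_1^2+s_2^2w_2^2<s_1s_2. \tag{3.10}$$

On the other hand, $\hat\Gamma=M-ww^T$ has trace $1$ and determinant $\delta$. Thus

$$1-|w|^2=\tau(s_1-s_2),\qquad\delta=\tau\big(s_1w_1^2-s_2w_2^2-\tau s_1s_2\big).$$

In particular $\tau\ne0$. Multiplying the two identities and using the first once more gives

$$0\le(1-|w|^2)\,\delta=\tau^2\big(s_1^2w_1^2+s_2^2w_2^2-s_1s_2\big),$$

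which contradicts (3.10). ∎

**Remark 3.8.** Proposition 3.7 explains why the construction spends two auxiliary coordinates rather than one. It concerns translation-invariant noise only. We do not know whether $\lambda_{d-1}(u)$ is bounded above over all admissible $u$, even for $d=2$.
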